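# A Short Proof of the Bias Formula for ANOVA Model with a Tree Order Restriction

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We consider the normal ANOVA model with a common variance under the tree ordering (TO) $\theta_1\le\theta_j$ $(j=2,\dots,l)$. Inatsu's criteria $\mathrm{AIC}_{\mathrm{TO}}$ and $\mathrm{TO}C_p$ for this model rest on a formula which equates a bias term with the expected number of binding restrictions. We give a short proof of this formula for all positive weights and all true means, ordered or not. The bias term is split into one term per restriction, and a single integral in one variable shows that each term equals the probability that its restriction binds. The proof needs no induction, no partition of the sample space and no derivative of the estimator. Under the original sample size conditions, we then recover Inatsu's conclusions: the $\mathrm{AIC}_{\mathrm{TO}}$ is asymptotically unbiased when the candidate model contains the true model, and the $\mathrm{TO}C_p$ is the uniformly minimum-variance unbiased estimator (UMVUE) of its risk whether or not it does.

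*Key Words*: Tree ordering, Degrees of freedom, Bias correction, AIC, $C_p$, ANOVA.

## 1. Introduction

When several treatments are compared with a control, it is often reasonable to assume that no treatment mean lies below the control mean. This restriction is called the tree ordering (TO; see Robertson *et al.*, 1988). Under an order restriction, twice the number of parameters is in general not the right penalty for the AIC (Akaike, 1973) or the $C_p$ criterion (Mallows, 1973). For the simple ordering, the AIC was studied by Anraku (1999) and Inatsu (2016a). For the TO, Inatsu (2016b) corrected both criteria, and the $C_p$ part appeared in Inatsu (2017). Both corrections come from one bias formula, Theorem 3.1 of Inatsu (2016b). Its proof describes $2^{l-1}$ regions of the sample space by one induction and integrates over them by a second.

A shorter proof is available from the theory of degrees of freedom of Meyer and Woodroofe (2000); see also Kato (2009), Tibshirani and Taylor (2012, Section 2) and Chen *et al.* (2020). It is the simplest earlier proof known to us, and the same method is used in recent work such as Schmelzer and Hastie (2026). It has three steps:

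- (a) The restricted maximum likelihood estimator (MLE) is shown to be Lipschitz, and hence almost differentiable.
- (b) The formula of Stein (1981) for almost differentiable maps turns the bias into an expected divergence.
- (c) Outside a null set, the MLE is shown to be locally the projection onto the span of a face of the parameter space, and the trace of this projection is computed.

That method applies to every polyhedron. For the TO, steps (a) and (c) can be checked from the explicit form of the MLE, but all three steps are still required.

In this paper, we prove the bias formula without these steps, by treating one restriction $\theta_1\le\theta_j$ at a time. Hold fixed the pooled mean of groups $1$ and $j$, together with all the other sample means. We show that the $j$th residual is then a constant multiple of $\max(z-c,0)$, where $z$ is standard normal and $c$ is fixed, and that the restriction binds exactly when $z\ge c$. Thus the formula reduces to

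$$\int_c^\infty (u-c)\,u\,\phi(u)\,du=\int_c^\infty\phi(u)\,du, \tag{1.1}$$

where $\phi$ is the standard normal density. This is one integration by parts, since $u\phi(u)=-\phi'(u)$. The argument gives an identity for each restriction, and Inatsu's formula is their sum.

The criteria and their properties are due to Inatsu. Our contribution is the reduction to (1.1), which we have not found in the literature. Its ingredients have precedents. Equation (1.1) is an elementary case of Stein's identity. Conditioning on the part of a normal vector that is independent of one contrast is a familiar device, used for example by Lee *et al.* (2016). The form of the MLE in Lemma 2.1 (1) is classical (Robertson *et al.*, 1988). Bandyopadhyay and Chaudhuri (2012) bound the $j$th residual by deleting the $j$th group; we pool that group with the control instead, which gives an equality.

Section 2 sets up the models and the MLEs. Section 3 states the bias formula and applies it to the AIC, and Section 4 applies it to the $C_p$ criterion. Section 5 concludes. The whole proof of the bias formula consists of Subsection 2.2 and the two short appendices.

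## 2. ANOVA model under the tree ordering

The models in this section are those of Inatsu (2016b).

### 2.1. True and candidate models

There are $k^*\ge2$ clusters, of sizes $N_1,\dots,N_{k^*}$ with total $N$. In the true model, the observations are independent and

$$Y_{ij}\sim N(\mu_{i,*},\sigma_*^2)\qquad(1\le i\le k^*,\ 1\le j\le N_i), \tag{2.1}$$

with arbitrary $\mu_{i,*}\in\mathbb R$ and $\sigma_*^2>0$.

A candidate model $\mathcal M$ is specified by a partition of $\{1,\dots,k^*\}$ into non-empty sets $Q_1,\dots,Q_k$, where $k\ge2$. It takes the $Y_{ij}$ to be independent $N(\mu_i,\sigma^2)$ variables with

$$\mu_i=\theta_s\quad(i\in Q_s),\qquad \theta_1\le\theta_s\quad(2\le s\le k).$$

### 2.2. Notation and lemma

Write $a_+=\max(a,0)$. Fix $l\ge2$ and positive numbers $n_1,\dots,n_l$. For $\boldsymbol x\in\mathbb R^l$, let

$$\boldsymbol\eta(\boldsymbol x)=(\eta_1,\dots,\eta_l)'=\underset{y_1\le y_2,\ \dots,\ y_1\le y_l}{\operatorname{argmin}}\ \sum_{s=1}^l n_s(x_s-y_s)^2. \tag{2.2}$$

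We describe this minimizer by means of the function

$$g(u)=n_1(u-x_1)+\sum_{s=2}^l n_s(u-x_s)_+ .$$

For $2\le j\le l$, we also use the function obtained by dropping the positive part from the $j$th term:

$$g_j(u)=n_1(u-x_1)+n_j(u-x_j)+\sum_{s\ne1,j}n_s(u-x_s)_+ . \tag{2.3}$$

Each of these functions is continuous and strictly increasing, non-positive at $\min_s x_s$, and non-negative at $\max_s x_s$. Hence $g$ and $g_j$ have unique zeros $t$ and $t_j$, which lie in $[\min_s x_s,\max_s x_s]$. The zeros are measurable in $\boldsymbol x$, because $t\le u$ is equivalent to $g(u)\ge0$, and likewise for $t_j$.

**Lemma 2.1.** For every $\boldsymbol x\in\mathbb R^l$, the minimizer (2.2) exists, is unique, and has the following properties.

(1) $\eta_1=t$, $\ \eta_j=\max(t,x_j)$ for $2\le j\le l$, and $\sum_{s=1}^l n_s(\eta_s-x_s)=0$.

(2) For $2\le j\le l$, we have $\eta_j-x_j=(t_j-x_j)_+$. Moreover, $\eta_j=\eta_1$ if and only if $t_j\ge x_j$.

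Appendix 1 contains the proof. Part (2) is useful because $t_j$ depends on $x_1$ and $x_j$ only through $n_1x_1+n_jx_j$.

### 2.3. Maximum likelihood estimators

Assume $N>k$. For the model $\mathcal M$, put $n_s=\sum_{i\in Q_s}N_i$. Let $\bar X_s$ be the average of the $n_s$ observations $Y_{ij}$ with $i\in Q_s$, and let $\alpha_s=\mathrm E[\bar X_s]$. Under (2.1), the components of $\bar{\boldsymbol X}=(\bar X_1,\dots,\bar X_k)'$ are independent, and $\bar X_s\sim N(\alpha_s,\sigma_*^2/n_s)$. Since

$$\sum_{s=1}^k\sum_{i\in Q_s}\sum_{j=1}^{N_i}(Y_{ij}-\theta_s)^2=\sum_{s=1}^k\sum_{i\in Q_s}\sum_{j=1}^{N_i}(Y_{ij}-\bar X_s)^2+\sum_{s=1}^k n_s(\bar X_s-\theta_s)^2, \tag{2.4}$$

the MLEs are obtained from (2.2) with $l=k$:

$$\hat{\boldsymbol\theta}=\boldsymbol\eta(\bar{\boldsymbol X}),\qquad \hat\mu_i=\hat\theta_s\quad(i\in Q_s),\qquad \hat\sigma^2=\frac1N\sum_{i,j}(Y_{ij}-\hat\mu_i)^2 .$$

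## 3. The bias formula and Akaike information criterion

Put

$$W=\frac{N\hat\sigma^2}{\sigma_*^2},\qquad U=\frac1{\sigma_*^2}\sum_{i=1}^{k^*}N_i(\hat\mu_i-\mu_{i,*})^2 .$$

The risk $R_1$ is the expectation of $-2$ times the log-likelihood of an independent copy of the data, evaluated at the MLEs. That is,

$$R_1=\mathrm E\left[N\log(2\pi\hat\sigma^2)+\frac{N(N+U)}{W}\right].$$

For the observed data, $-2$ times the maximum log-likelihood is $N\log(2\pi\hat\sigma^2)+N$. The bias to be corrected is therefore

$$B_1=\mathrm E\left[\frac{N(N+U)}{W}\right]-N .$$

We first compare the means of $U$ and $W$. Expanding the square of $Y_{ij}-\hat\mu_i=(Y_{ij}-\mu_{i,*})-(\hat\mu_i-\mu_{i,*})$, summing and taking expectations, we obtain

$$N+\mathrm E[U]-\mathrm E[W]=\frac2{\sigma_*^2}\mathrm E\Big[\sum_{i,j}(Y_{ij}-\mu_{i,*})\hat\mu_i\Big]=\frac2{\sigma_*^2}\mathrm E\Big[\sum_{s=1}^k n_s(\bar X_s-\alpha_s)\hat\theta_s\Big]. \tag{3.1}$$

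The main theorem evaluates the last expectation.

**Theorem 3.1.** Suppose that $l\ge2$ and that $x_s\sim N(\xi_s,\tau^2/n_s)$ independently for $s=1,\dots,l$, where $\xi_s\in\mathbb R$, $n_s>0$ and $\tau^2>0$ are arbitrary. Let $\boldsymbol\eta(\boldsymbol x)=(\eta_1,\dots,\eta_l)'$ be given by (2.2). Then, for each $j$ with $2\le j\le l$,

$$\mathrm E\left[\frac{n_j}{\tau^2}\{(x_1-\xi_1)-(x_j-\xi_j)\}(\eta_j-x_j)\right]=\mathrm P(\eta_j=\eta_1). \tag{3.2}$$

Furthermore, with $K=\#\{s\mid 1\le s\le l,\ \eta_s=\eta_1\}$,

$$\mathrm E\left[\frac1{\tau^2}\sum_{s=1}^l n_s(x_s-\xi_s)(x_s-\eta_s)\right]=\mathrm E[K-1]=\sum_{i=2}^l(i-1)\,\mathrm P(K=i). \tag{3.3}$$

Appendix 2 contains the proof. In Inatsu (2016b), the event $\{K=i\}$ is written as $\{\boldsymbol\eta_l(\boldsymbol x)\in\bigcup_{J\in\mathcal J_i^{(l)}}A^{(l)}(J)\}$, so (3.3) is exactly Theorem 3.1 of that paper.

Now let

$$\hat m=1+\#\{s\mid 2\le s\le k,\ \hat\theta_1<\hat\theta_s\}.$$

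For $\boldsymbol x=\bar{\boldsymbol X}$ we have $K-1=k-\hat m$. Substitute $\hat\theta_s=\bar X_s-(\bar X_s-\hat\theta_s)$ in (3.1). Then (3.3) and $\mathrm E[n_s(\bar X_s-\alpha_s)\bar X_s]=\sigma_*^2$ give

$$N+\mathrm E[U]-\mathrm E[W]=2\{k-\mathrm E[k-\hat m]\}=2\,\mathrm E[\hat m]. \tag{3.4}$$

This identity holds for all true means. For the rest of this section only, we impose Inatsu's two conditions.

(C1) $N>k+6$.

(C2) The true means satisfy the restrictions of $\mathcal M$.

Define

$$T=\frac1{\sigma_*^2}\sum_{s=1}^k n_s(\bar X_s-\hat\theta_s)^2,\qquad V=\frac1{\sigma_*^2}\sum_{s=1}^k n_s(\bar X_s-\alpha_s)^2\sim\chi^2_k,\qquad S=W-T .$$

By (C2), $\mu_{i,*}=\alpha_s$ for $i\in Q_s$, so $U=\sigma_*^{-2}\sum_s n_s(\hat\theta_s-\alpha_s)^2$. By (2.4), $\sigma_*^2S$ is the within-group sum of squares. Hence $S\sim\chi^2_{N-k}$, and $S$ is independent of $\bar{\boldsymbol X}$ and therefore of $(T,U)$.

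Since $(\alpha_1,\dots,\alpha_k)'$ satisfies the TO, the minimizing property of $\hat{\boldsymbol\theta}$ gives $T\le V$, and then $U\le2T+2V\le4V$. Thus each moment of $(T,U)$ has a bound depending only on $k$. Moreover,

$$0\le\frac1W-\left(\frac1S-\frac T{S^2}\right)=\frac{T^2}{S^2W}\le\frac{T^2}{S^3},$$

and (C1) gives $\mathrm E[S^{-r}]=\prod_{a=1}^r(N-k-2a)^{-1}$ for $r=1,2,3$. Multiplying by $N(N+U)$ and taking expectations, we get

$$\begin{aligned}
B_1&=\frac{N(N+\mathrm E[U])}{N-k-2}-\frac{N(N\,\mathrm E[T]+\mathrm E[UT])}{(N-k-2)(N-k-4)}-N+O(N^{-1})\\
&=k+2+\mathrm E[U]-\mathrm E[T]+O(N^{-1}).
\end{aligned}$$

Finally, $\mathrm E[T]=\mathrm E[W]-(N-k)$, so (3.4) yields $B_1=\mathrm E[2(\hat m+1)]+O(N^{-1})$. We have proved the following result.

**Theorem 3.2** (Inatsu, 2016b). Under (C1) and (C2), the criterion

$$\mathrm{AIC}_{\mathrm{TO}}=N\log(2\pi\hat\sigma^2)+N+2(\hat m+1)$$

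satisfies $\mathrm E[\mathrm{AIC}_{\mathrm{TO}}]=R_1+O(N^{-1})$.

**Remark 3.1.** In the derivation above, the constant in $O(N^{-1})$ depends only on $k$. The bound is therefore uniform in the cluster sizes and in the true parameters satisfying (C2).

## 4. $C_p$ criterion

Here (C1) and (C2) are replaced by a single condition.

(C1\*) $N>k^*+2$.

The risk $R_2$ is the mean squared error of predicting an independent copy of the data by the fitted means, divided by $\sigma_*^2$. That is,

$$R_2=N+\mathrm E[U].$$

Let $\bar Y_i$ be the sample mean of the $i$th cluster, and put

$$\bar\sigma^2=\frac1N\sum_{i,j}(Y_{ij}-\bar Y_i)^2,\qquad S_0=\frac{N\bar\sigma^2}{\sigma_*^2}\sim\chi^2_{N-k^*}.$$

The difference $W-S_0=\sigma_*^{-2}\sum_iN_i(\bar Y_i-\hat\mu_i)^2$ is a function of $\bar Y_1,\dots,\bar Y_{k^*}$, so it is independent of $S_0$. Since $\mathrm E[S_0^{-1}]=(N-k^*-2)^{-1}$,

$$\mathrm E\left[(N-k^*-2)\frac{\hat\sigma^2}{\bar\sigma^2}\right]=(N-k^*-2)\,\mathrm E\left[1+\frac{W-S_0}{S_0}\right]=\mathrm E[W]-2 .$$

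By (3.4), the right-hand side equals $R_2-\mathrm E[2(\hat m+1)]$. This proves the next theorem.

**Theorem 4.1** (Inatsu, 2016b). Under (C1\*), the criterion

$$\mathrm{TO}C_p=(N-k^*-2)\frac{\hat\sigma^2}{\bar\sigma^2}+2(\hat m+1)$$

satisfies $\mathrm E[\mathrm{TO}C_p]=R_2$ for all values of the true parameters in (2.1).

As in Inatsu (2016b), optimality follows by the Lehmann–Scheffé argument.

**Theorem 4.2** (Inatsu, 2016b). Under (C1\*), the $\mathrm{TO}C_p$ is the UMVUE of $R_2$ in the model (2.1).

**Proof.** The model (2.1) is an exponential family with natural statistic $\boldsymbol Z=(\bar Y_1,\dots,\bar Y_{k^*},\sum_{i,j}Y_{ij}^2)'$. Its natural parameter ranges over $\mathbb R^{k^*}\times(-\infty,0)$. When this range contains a non-empty open set, the natural statistic is complete and sufficient (Lehmann and Casella, 1998, Section 1.6).

The quantities $\hat\sigma^2$, $\bar\sigma^2$ and $\hat m$ are functions of $\boldsymbol Z$, and hence so is the $\mathrm{TO}C_p$. If $\delta$ is any unbiased estimator of $R_2$, then Theorem 4.1 and completeness give $\mathrm E[\delta\mid\boldsymbol Z]=\mathrm{TO}C_p$ almost surely. By Jensen's inequality, $\mathrm{Var}[\mathrm{TO}C_p]\le\mathrm{Var}[\delta]$, with variances taken in $[0,\infty]$. □

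## 5. Conclusion

For independent normal means under the TO, each restriction contributes to the bias term exactly the probability that it binds. We proved this by comparing the zeros of two increasing functions and evaluating the integral (1.1). Summing over the restrictions gives Inatsu's bias formula in full generality. The properties of the $\mathrm{AIC}_{\mathrm{TO}}$ and the $\mathrm{TO}C_p$ then follow from the single identity (3.4), under their original conditions.

## Appendix 1: Proof of Lemma 2.1

**Proof.** (1) Fix $y_1=u$ in (2.2). For each $s\ge2$, the unique best choice of $y_s\ge u$ is $\max(u,x_s)=x_s+(u-x_s)_+$. The resulting sum of squares is

$$n_1(u-x_1)^2+\sum_{s=2}^l n_s\{(u-x_s)_+\}^2 .$$

Its derivative in $u$ is $2g(u)$, so its unique minimizer is $u=t$. This gives the stated form of $\boldsymbol\eta(\boldsymbol x)$, and $\sum_s n_s(\eta_s-x_s)=g(t)=0$.

(2) By (1), both assertions hold with $t$ in place of $t_j$. The functions $g$ and $g_j$ agree on $[x_j,\infty)$. If either $t$ or $t_j$ lies in this half-line, it is a zero of both functions, and so $t=t_j$. Otherwise both are less than $x_j$. In either case, $(t-x_j)_+=(t_j-x_j)_+$, and $t\ge x_j$ if and only if $t_j\ge x_j$. □

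## Appendix 2: Proof of Theorem 3.1

**Proof.** Write $e_s=x_s-\xi_s$. The expectations in the theorem are finite because $|\eta_s|\le\max_r|x_r|$.

Fix $j\ge2$, and put

$$p=\frac{n_1}{n_1+n_j},\qquad v=px_1+(1-p)x_j,\qquad \omega=\sqrt{\frac{\tau^2}{p\,n_j}},\qquad z=\frac{e_1-e_j}{\omega}\sim N(0,1).$$

We have $\mathrm{Cov}[e_1-e_j,v]=p\tau^2/n_1-(1-p)\tau^2/n_j=0$. By joint normality, $z$ is independent of the vector $(v,(x_s)_{s\ne1,j})$. The first two terms of (2.3) add up to $(n_1+n_j)(u-v)$, so $t_j$ is a function of this vector. Since $v-x_j=p(x_1-x_j)=p\omega z+p(\xi_1-\xi_j)$, it follows that

$$t_j-x_j=p\omega(z-c),\qquad\text{where}\quad c=\frac{v-t_j-p(\xi_1-\xi_j)}{p\omega}\quad\text{is independent of } z .$$

Lemma 2.1 (2) now gives

$$\frac{n_j}{\tau^2}(e_1-e_j)(\eta_j-x_j)=z(z-c)_+,\qquad \{\eta_j=\eta_1\}=\{z\ge c\}.$$

Conditioning on $c$ and using (1.1), we obtain $\mathrm E[z(z-c)_+]=\mathrm P(z\ge c)$. This is (3.2).

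Finally, $\sum_s n_s(x_s-\eta_s)=0$ by Lemma 2.1 (1), so

$$\sum_{s=1}^l n_se_s(x_s-\eta_s)=\sum_{s=1}^l n_s(e_s-e_1)(x_s-\eta_s)=\sum_{j=2}^l n_j(e_1-e_j)(\eta_j-x_j).$$

By (3.2), the left-hand side of (3.3) therefore equals $\sum_{j=2}^l\mathrm P(\eta_j=\eta_1)=\mathrm E[K-1]$. □
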